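# Exact Transformers in TC⁰, Up to a Constant Number of Symbols

Claude

*Autonomous unpublished manuscript*

## Abstract

Known TC⁰ upper bounds for softmax-attention transformers (SMATs) assume either limited precision or a margin. In particular, Chiang placed a language in TC⁰ whenever an exact SMAT recognizes it with outputs of magnitude at least $2^{-O(\mathsf{poly}(n))}$. We study exact SMATs with arbitrary real weights and no margin assumption. They have analytic activations (such as GELU or SwiGLU), and are either encoders with sinusoidal or rotary position encodings, or rotary decoders without a start marker. For each such transformer we give non-uniform TC⁰ circuits that may abstain but never err. Every string is within a constant number of symbol changes of a string on which the circuits answer, and $\omega(1)$ random changes reach such a string with probability $1-o(1)$. For encoders, we also show unconditionally that Boolean formula evaluation, PARITY, and every other regular language outside AC⁰ are out of reach at any constant depth.

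## 1 Introduction

The main evidence that transformers cannot evaluate Boolean formulas or compose permutations is that they can be simulated in TC⁰ (Table 1). Merrill & Sabharwal (2023) proved this for SMATs with $O(\log n)$ bits of precision. Chiang (2025) extended it to polynomial precision, and to exact SMATs whose output has magnitude at least $2^{-O(\mathsf{poly}(n))}$ on every string.

For an exact SMAT with no such guarantee, these results say nothing, and the guarantee can fail. One layer can compute the fraction of 1s in the input minus a real constant $b$. A suitable irrational $b$ makes the margin smaller than any prescribed positive function at infinitely many lengths.

Lower bounds have the same gap. Arguments from Lipschitz continuity show that confidence vanishes on sensitive languages (Hahn, 2020; Kövér et al., 2026), but the sign of the output may still be correct (Chiang & Cholak, 2022). Without a margin, PARITY has been ruled out for one layer (Kozachinskiy et al., 2026; Hsu, 2026). For multiple layers, Dooley et al. (2026) showed by counting that some languages cannot be recognized.

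**Table 1:** Limitations of softmax-attention transformers. The last three rows concern analytic activations and the position encodings of Section 2.1.

| | assumption on arithmetic | conclusion |
|---|---|---|
| Merrill & Sabharwal (2023) | $O(\log n)$ precision | uniform TC⁰ |
| Chiang (2025) | polynomial precision, or margin $2^{-O(\mathsf{poly}(n))}$ | uniform TC⁰ |
| Kozachinskiy et al. (2026); Hsu (2026) | none | no PARITY with one layer |
| Dooley et al. (2026) | none | some non-explicit language is unrecognizable |
| This paper, Theorem 14 | none | margin $n^{-O(1)}$ near every string, at almost all lengths |
| This paper, Theorem 16 | none | non-uniform TC⁰ near every string, at all lengths |
| This paper, Corollary 19 | none | encoders: no Boolean formula evaluation, no PARITY |

We consider *smooth* SMATs, whose activations are analytic, with the usual position encodings. For every choice of real weights, we show:

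- At almost all lengths, every string is within constant Hamming distance of a string with margin $n^{-O(1)}$.
- At all lengths, there are TC⁰ circuits that never err and that answer within constant Hamming distance of every string. If an arbitrary string is corrupted at noise rate $p$, they abstain with probability $(pn)^{-\Omega(1)}$.

So a numerical margin on the output can be replaced by a margin of $O(1)$ symbols on the input. For encoders, the same analysis removes the assumption TC⁰ ≠ NC¹ from the usual applications:

- Exact smooth encoders cannot evaluate Boolean formulas, and every regular language they recognize is in AC⁰.

The difficulty is that a transformer might cancel its own computation to higher and higher order as $n$ grows. With freely chosen position embeddings this does happen (Remark 20). With sinusoids, however, the length enters only through $1/n$ and finitely many phases. The output is analytic in these parameters, so the Noetherian property of analytic germs bounds the order of cancellation for all lengths at once.

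This use of Noetherianity goes back to Bautin's work on limit cycles (Bautin, 1952; Françoise & Yomdin, 1997). The view of attention as a function of an empirical measure is also established (e.g., Sander et al., 2022), and our noise model follows smoothed analysis (Spielman & Teng, 2004).

We do not obtain containment in TC⁰ on all strings, and we do not cover ReLU activations. Section 8 discusses these limitations.

## 2 Background

We write $[n]=\{1,\dots,n\}$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. For an integer vector $m$, $|m|$ is its $\ell_1$ norm. Implicit constants may depend on the transformer, but never on the length, the input, or the noise rate.

### 2.1 Transformers

An SMAT (Vaswani et al., 2017) adds a word embedding and a position embedding at each position. It then applies a fixed number of multi-head softmax-attention and feedforward sublayers, with residual connections. Layer or RMS normalization may appear anywhere, with a positive constant under the square root.

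Attention is unmasked in an *encoder* and future-masked in a *decoder*. The input may be surrounded by fixed *markers*, such as BOS and EOS. The output $T(w)$ is an affine function of the vector at the last position. All weights are real numbers independent of $n$, and all arithmetic is exact.

**Definition 1** (Chiang, 2025). $T$ *recognizes* $L$ if $T(w)>0$ for $w\in L$ and $T(w)<0$ for $w\notin L$.

**Definition 2.** An SMAT is *smooth* if its position embeddings are bounded and its feedforward sublayers are real-analytic functions on $\mathbb R^d$.

GELU, SiLU, tanh, softplus, GeGLU and SwiGLU all qualify.

**Definition 3.** A vector $\theta\in\mathbb R^q$ of frequencies is *admissible* if for every $\rho>0$,
$$\sum_{m\in\mathbb Z^q:\ m\cdot\theta\notin2\pi\mathbb Z}\frac{e^{-\rho|m|}}{|e^{\mathrm i m\cdot\theta}-1|}<\infty .$$
A *standard encoder* is a smooth encoder with the following position encodings, for some admissible $\theta$. The embedding of position $j$ is a trigonometric polynomial in $j\theta$. Attention scores have the form $\mathbf q_i^\top W((j-i)\theta)\,\mathbf k_j$, where $W$ is a matrix of trigonometric polynomials.

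This includes sinusoidal encodings, rotary encodings (Su et al., 2024), both together, and neither.

**Lemma 4.** If each frequency is algebraic or a rational multiple of $\pi$, then $\theta$ is admissible. In particular, the usual frequencies $10000^{-2l/d}$ are admissible.

*Proof.* The distance from $m\cdot\theta$ to $2\pi\mathbb Z$ has the form $|\alpha-t\pi|$. Here $\alpha$ lies in a fixed number field, $t$ is rational, and both have height $(2|m|)^{O(1)}$. If this distance is nonzero, it is at least $(2|m|)^{-O(1)}$. For $t=0$, this is Liouville's inequality. For $t\ne0$, it follows from the bound $|\pi-\xi|\ge(2H)^{-C(D)}$ for algebraic $\xi$ of degree at most $D$ and height at most $H$ (Mahler, 1953). ∎

We treat decoders through a condition that applies to any bounded position embedding.

**Definition 5.** A smooth SMAT, with or without rotary encodings, is *nondegenerate* if there is $c>0$ such that, for all large $n$ and every symbol $b$, some string of length $n$ ending in $b$ has $|T(w)|\ge c$.

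Consider a smooth decoder with rotary or no position encodings and no markers. On input $b^n$, every attention head averages identical values, so $T(b^n)=T(b)$. If the decoder recognizes a language, then $T(b)\ne0$, so the decoder is nondegenerate.

### 2.2 Complexity classes and noise

Throughout, TC⁰ means non-uniform families of threshold circuits of polynomial size and constant depth. They can perform iterated addition and iterated multiplication of integers (Hesse et al., 2002), and can look up any function of $O(\log n)$ bits.

For a string $w$ and $p\in(0,1]$, the distribution $N_p(w)$ replaces each symbol of $w$, independently with probability $p$, by a uniformly random symbol.

### 2.3 Analytic functions and polynomials

**Theorem 6.** The following facts are known.

(a) (Cartan, 1944; Gunning & Rossi, 1965, Ch. II.) The ring of holomorphic germs at a point $z_0\in\mathbb C^N$ is Noetherian. Moreover, let $g_1,\dots,g_s$ be holomorphic on an open set $Z\ni z_0$. There are a neighborhood $Z'\subseteq Z$ of $z_0$ and a constant $C$ with the following property. If $g$ is bounded and holomorphic on $Z$, and its germ lies in the ideal generated by the germs of the $g_i$, then $g=\sum_i b_ig_i$ on $Z'$, with $|b_i|\le C\sup_Z|g|$.

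(b) (Meka et al., 2016.) Let $P$ be a real multilinear polynomial of degree $s\ge1$. Suppose it has $\ell$ monomials of degree $s$, on disjoint sets of variables, with coefficients of magnitude at least 1. For uniform $\xi\in\{-1,1\}^m$ and any interval $I$ of length 1, $\Pr[P(\xi)\in I]=O_s(\ell^{-1/(4s+2)})$.

(c) (Diakonikolas et al., 2014; Harsha et al., 2014.) If $P$ has degree at most $r$, then the truth value of $P>0$ changes across an $O_r(m^{-2^{-r}})$ fraction of the edges of $\{0,1\}^m$.

## 3 Smooth SMATs as holomorphic functions

In this section we extend a transformer from strings to complex mixtures of strings. It is convenient to forget most of the architecture.

**Definition 7.** A *network* consists of compact sets $K_0,\dots,K_L\subseteq\mathbb R^D$ and maps $\Psi_l,\Phi_l$ for $l\in[L]$. The map $\Psi_l$ is real-analytic near $K_{l-1}\times K_{l-1}$. The map $\Phi_l$ is real-analytic near the compact set
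$$Y_l=\{(h,y): h\in K_{l-1},\ y\in\operatorname{conv}\Psi_l(h,K_{l-1})\},$$
and sends $Y_l$ into $K_l$.

A *run* on a set $X$ is given by initial states $h^0:X\to\mathbb C^D$ and, for each $x\in X$, a linear functional $\nu_x$ on functions on $X$. It computes
$$h^l(x)=\Phi_l\Big(h^{l-1}(x),\ \nu_x\big[\Psi_l(h^{l-1}(x),h^{l-1}(\cdot))\big]\Big).\tag{1}$$
The run is *real* if $h^0$ takes values in $K_0$ and each $\nu_x$ is a finitely supported probability measure.

Every smooth SMAT is a network. A state holds the vector at a position, together with the sines and cosines needed for rotary encodings. For each head, $\Psi_l$ lists $e^{s_{ij}}$ and $e^{s_{ij}}\mathbf v_j$. The functional $\nu_i$ averages over the positions visible from $i$. Then $\Phi_l$ divides and applies the position-wise operations. The denominators are positive on $Y_l$, and we take $K_l=\Phi_l(Y_l)$.

We use non-real runs in two settings. In each, $\mathbb A$ is a space of functions on $X$ with the supremum norm, the coordinates of $h^0$ lie in $\mathbb A$, and $\nu_x\in\mathbb A^*$.

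- $X$ is finite, and $\mathbb A$ consists of all functions on $X$.
- $X=\Gamma\times S$, where $\Gamma$ is finite and $S=\{\varphi\in(\mathbb C/2\pi\mathbb Z)^q:\|\operatorname{Im}\varphi\|_\infty<\rho\}$. Here $\mathbb A$ consists of the bounded holomorphic functions, and $\nu_x$ does not depend on $x$.

**Lemma 8.** For every network there are $R_0,B>0$, independent of $X$, such that the following holds in both settings. Suppose the initial states and functionals of a run are within $R_0$ of those of a real run. Then (1) is well defined, and all states are bounded by $B$. If the initial states and functionals depend holomorphically on finitely many parameters, so do all the states.

*Proof.* For some $\delta>0$, all $\Psi_l$ and $\Phi_l$ extend to bounded, Lipschitz, holomorphic maps on the complex $\delta$-neighborhoods of their compact domains.

Let $\pi_x$ be the measures of the real run, and let $d_l$ be the supremum of the differences between the two runs at layer $l$. Write $\Psi$ and $\Psi'$ for the integrands in the given and real runs. Then
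$$|\nu_x[\Psi]-\pi_x[\Psi']|\le|(\nu_x-\pi_x)[\Psi]|+|\pi_x[\Psi-\Psi']|=O(R_0+d_{l-1}).$$
Hence $d_l=O(R_0+d_{l-1})$. As $L$ is fixed, a small enough $R_0$ keeps all arguments inside the $\delta$-neighborhoods.

For holomorphy, a bounded function that is jointly holomorphic in some parameters and a point of $S$ is a holomorphic $\mathbb A$-valued function of those parameters, by Cauchy's estimates. Apply this to the integrand of (1), counting the phase of $x$ among the parameters. Applying $\nu_x$ and then $\Phi_l$ preserves holomorphy, so the claim follows by induction. ∎

Let $\Lambda_k$ be the affine space of matrices $\lambda\in\mathbb C^{[k]\times\Gamma}$ whose rows sum to 1, with distance
$$\|\lambda-\lambda'\|=\frac1k\sum_{j,a}|\lambda_{j,a}-\lambda'_{j,a}|.$$
We identify a string in $\Gamma^k$ with its one-hot matrix, and call the elements of $[k]$ *sites*.

**Definition 9.** A function $f:\Gamma^k\to\mathbb R$ is *$(R,K)$-tame with scale $M>0$* if there are a convex open set $\mathcal U\subseteq\Lambda_k$, a holomorphic function $F$ on $\mathcal U$, and a point $\lambda^*$ such that:

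(a) $\mathcal U$ contains the open $R$-balls around $\lambda^*$ and around every string, and the entries of $\lambda^*$ have magnitude at most $K$;

(b) $F$ is real at real points and equals $f$ on strings;

(c) $|F|\le KM$ on $\mathcal U$, and $|F(\lambda^*)|\ge M$.

The scale may be arbitrarily small. What matters is that $R$ and $K$ stay fixed as $k$ grows.

## 4 Tameness

We begin with encoders. For use in Section 7, we allow the input to be written in blocks. A *template* is a map
$$\tau(x)=u\ \beta(x_1)\cdots\beta(x_k)\ u'\ v^k\ u''\qquad(x\in\Gamma^k).$$
Here $u,u',v,u''$ are fixed strings, $u''$ is nonempty, and the strings $\beta(a)$ have a common positive length. Markers are absorbed into $u$ and $u''$. The simplest template is $\tau(x)=xb$ for a fixed symbol $b$. Implicit constants may depend on the template.

**Lemma 10.** For every standard encoder $T$ and template $\tau$, there are $R,K$ such that, for all large $k$, the function $f=T\circ\tau$ on $\Gamma^k$ is identically zero or $(R,K)$-tame. If $T$ recognizes a language, the scale is at least $k^{-O(1)}$ for all $k$ outside a set of density zero.

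*Proof.*

*Step 1: a network on sites.* Let site $j$ hold the vectors at the positions of the $j$-th block and of the $j$-th copy of $v$. Let it also hold a copy of the vector at each position of $u,u',u''$, and the number $\varepsilon=1/k$.

An attention sum over all positions, divided by $k$, is then an average over sites. Each site contributes its own positions with weight 1 and its copies with weight $\varepsilon$. Every position is an integer affine function of $j$ and $k$. So $T\circ\tau$ is computed by one fixed network, with initial states
$$\operatorname{init}(x_j,\ j\theta,\ k\theta,\ 1/k),$$
where $\operatorname{init}(a,\cdot)$ is real-analytic on $\mathbb T^q\times\mathbb T^q\times\mathbb R$. We take $K_0$ to be its range over $\varepsilon\in[0,1]$.

The copied coordinates do not depend on the symbol or phase of the site that holds them. Since $u''$ is nonempty, the output can be read at any site, including an auxiliary site of weight zero.

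*Step 2: separating the length from the input.* We use the second setting of Lemma 8, with $\rho$ small. For $g\in\mathbb A$, the Fourier coefficients satisfy $|\hat g(a,m)|\le\|g\|e^{-\rho|m|}$.

Let $\Theta$ be the closure of $\mathbb Z\theta$ in $\mathbb T^q$, with its Haar probability measure. Fix $a_0\in\Gamma$, and define
$$\mu_0[g]=\int_\Theta g(a_0,\varphi)\,d\varphi,\qquad
D_\psi[g]=\sum_{m\cdot\theta\notin2\pi\mathbb Z}\hat g(a_0,m)\,e^{\mathrm im\cdot\theta}\,\frac{e^{\mathrm im\cdot\psi}-1}{e^{\mathrm im\cdot\theta}-1}.$$
By admissibility, $D_\psi$ is a bounded holomorphic $\mathbb A^*$-valued function for $\|\operatorname{Im}\psi\|_\infty<\rho/2$.

Write $\delta_{a,\varphi}$ for evaluation at $(a,\varphi)$. Summing geometric series gives, for $\lambda\in\Lambda_k$, the exact identity
$$\frac1k\sum_{j,a}\lambda_{j,a}\delta_{a,j\theta}=\mu_0+\frac1kD_{k\theta}+\eta_\lambda,
\qquad
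\eta_\lambda=\frac1k\sum_{j,a}\lambda_{j,a}(\delta_{a,j\theta}-\delta_{a_0,j\theta}).\tag{2}$$
Note that $\|\eta_\lambda-\eta_{\lambda'}\|\le\|\lambda-\lambda'\|$.

Let $E\subseteq\mathbb A^*$ be the closed span of the differences $\delta_{a,\varphi}-\delta_{a_0,\varphi}$ with $\varphi\in\Theta$. Let $\mathcal P$ be the set of finitely supported probability measures on $\Gamma\times\mathbb T^q$, and put
$$U=\{\eta\in E:\operatorname{dist}(\mu_0+\eta,\mathcal P)<R_0/2\}.$$
This set is convex, open in $E$, and independent of $k$. For large $k$, (2) shows that it contains the closed $R_0/4$-ball around $\eta_x$ for every string $x$.

Let $z=(\varepsilon,\psi)$ range over a small complex neighborhood $Z$ of $\{0\}\times\mathbb T^q$, and let $\eta\in U$. Run the network with initial states $\operatorname{init}(a,\varphi,\psi,\varepsilon)$ and functional $\mu_0+\varepsilon D_\psi+\eta$. Lemma 8 applies if $\rho$ and then $Z$ are chosen small enough.

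Let $G(z,\eta)$ be the output read at $(a_0,0)$. It is bounded, and holomorphic in $z$ and on finite-dimensional slices of $U$. With $z_k=(1/k,k\theta)$, we have
$$f(x)=G(z_k,\eta_x).$$

*Step 3: finitely many values control all others.* Fix $z_0\in\{0\}\times\mathbb T^q$. The germs of the functions $G(\cdot,\eta)$, for $\eta\in U$, generate an ideal. By Theorem 6(a), finitely many of them generate it. Because $G$ is bounded, the same theorem bounds every $|G(z,\eta)|$ by a constant times the largest of these generators, for $z$ near $z_0$. Neither the constant nor the neighborhood depends on $\eta$.

Cover the compact set $\{0\}\times\mathbb T^q$ by finitely many such neighborhoods. We obtain $\eta_1,\dots,\eta_N\in U$ and $C\ge1$ such that, for all large $k$,
$$\sup_{\eta\in U}|G(z_k,\eta)|\le CA_k,\qquad\text{where } A_k=\max_{i\in[N]}|G(z_k,\eta_i)|.\tag{3}$$
If $A_k=0$, then $f=0$. Assume $A_k>0$.

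*Step 4: approximating these values on $k$ sites.* Choose $R\le R_0/4$ such that $U$ contains the $2R$-ball around each $\eta_i$, and let $\delta=R/(2C)$. By (3) and the Schwarz lemma, $|G(z_k,\eta)-G(z_k,\eta_i)|\le A_k/2$ whenever $\|\eta-\eta_i\|\le\delta$.

The map $\varphi\mapsto\delta_{a,\varphi}$ is norm-continuous on $\mathbb T^q$, by Cauchy's estimates. Approximate $\eta_i$ by a finite combination of the differences spanning $E$, and replace each point mass by a narrow continuous bump on $\Theta$. This puts $\eta_i$ within $\delta/2$ of
$$\sum_{a\ne a_0}\int_\Theta b_{i,a}(\varphi)\,(\delta_{a,\varphi}-\delta_{a_0,\varphi})\,d\varphi$$
for some continuous functions $b_{i,a}:\Theta\to\mathbb C$.

Define $\lambda^{(i)}\in\Lambda_k$ by $\lambda^{(i)}_{j,a}=b_{i,a}(j\theta)$ for $a\ne a_0$. Its entries are bounded independently of $k$. The points $j\theta$ are equidistributed in $\Theta$, so $\|\eta_{\lambda^{(i)}}-\eta_i\|\le\delta$ for all large $k$.

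Definition 9 is now satisfied by $\mathcal U=\{\lambda:\eta_\lambda\in U\}$, $F(\lambda)=G(z_k,\eta_\lambda)$ and $M=A_k/2$, with $\lambda^*=\lambda^{(i)}$ for an index $i$ attaining $A_k$.

*Step 5: the scale.* Suppose $T$ recognizes a language. Then $G(z_k,0)=f(a_0^k)\ne0$.

The group $\Theta$ has finitely many connected components. Each is a coset of a torus and contains $k\theta$ for infinitely many $k$. So on each component, the expansion in $\varepsilon$ has a first nonzero term:
$$G((\varepsilon,\psi),0)=\varepsilon^t\,(g(\psi)+O(\varepsilon)),$$
where $g$ is analytic and not identically zero. The zero set of $g$ has measure zero. By equidistribution, the $k$ in this component with $|g(k\theta)|<k^{-1/2}$ have density zero. For all other large $k$, (3) gives $M\ge k^{-t-1}$. ∎

In the nondegenerate case the scale is constant. The only complication is that early positions have large weight in a masked average, so we fix them.

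**Lemma 11.** Let $T$ be nondegenerate. There are $R,K,M>0$ and $\alpha\in(0,1/4)$ such that the following holds for large $n$. For any values of the first $\lceil\alpha n\rceil$ symbols and the last symbol, $T$ is $(R,K)$-tame with scale $M$ as a function of the remaining symbols.

*Proof.* Markers are treated as additional fixed positions. Suppose two inputs differ only in their first $t$ positions. Then at every layer, their states at position $i$ differ by $O(\sqr{t/i})$. This holds initially by boundedness. It is preserved because $\Phi_l$ and $\Psi_l$ are Lipschitz, and the average of $\sqrt{t/j}$ over the positions $j$ visible from $i$ is at most $2\sqrt{t/i}$.

Let $c$ be as in Definition 5. Choose $\alpha$ so that overwriting the first $\lceil\alpha n\rceil$ symbols changes the output by at most $c/2$. Then, however the fixed symbols are set, some completion $\lambda^*$ has $|T|\ge M:=c/2$.

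Run the network on the finite set of pairs $(i,a)$ of a position and a symbol. Let $\nu_{(i,a)}$ be the average of $\sum_b\lambda_{j,b}\delta_{(j,b)}$ over the positions $j$ visible from $i$, using one-hot rows at fixed positions. Let $F(\lambda)$ be the output at the last position and its fixed symbol. On strings, $F$ agrees with $T$.

Replacing $\lambda$ by $\lambda'$ changes each functional by at most $\|\lambda-\lambda'\|/\alpha$. By Lemma 8, $F$ is holomorphic and bounded by $B$ on the $\alpha R_0$-neighborhood of the convex hull of the strings. ∎

The first paragraph of this proof also handles a rotary decoder with a BOS marker. Its output on $b^n$ converges to its output on the single symbol $b$ without the marker. So it is nondegenerate whenever these $|\Sigma|$ numbers are nonzero.

## 5 Inverse-polynomial margins

Next, we show that near every string, a tame function looks like a polynomial of bounded degree with many large coefficients. In this section, constants depend only on $R$, $K$ and $|\Gamma|$, and $k$ is sufficiently large.

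A *cube* of dimension $m$ at $x\in\Gamma^k$ consists of distinct sites $j_1,\dots,j_m$ and symbols $a_1,\dots,a_m$. For $y\in\{0,1\}^m$, its *vertex* $x^y$ is obtained by writing $a_i$ at site $j_i$ whenever $y_i=1$. In a *random cube*, the sites and symbols are chosen uniformly.

**Lemma 12.** There are $r\ge1$ and $c>0$ with the following property. Let $f$ be $(R,K)$-tame with scale $M$, and let $x\in\Gamma^k$. To each cube at $x$ of dimension $m\le3k^{1/(2r+2)}$, one can assign a polynomial $P$ of degree at most $r$ so that (a) and (b) hold. Here a vertex is called *good* if $|f(x^y)|\ge cMk^{-r}$ and $f(x^y)$ has the same sign as $P(y)$.

(a) Some cube of dimension at most $r$ has a good vertex.

(b) A uniform vertex of a random cube of dimension $m$ is good with probability $1-O(m^{-1/(4r+2)})$.

*Proof.*

*Step 1: bounded order of vanishing.* Let $g(t)=F(x+t(\lambda^*-x))/M$. Since $\|\lambda^*-x\|\le K|\Gamma|+1$ and $\mathcal U$ is convex, $g$ is holomorphic on a fixed connected neighborhood of $[0,1]$. It is bounded there by $K$, and $|g(1)|\ge1$.

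There are $r\ge1$ and $c_0>0$ such that every function with these properties has $|g^{(s)}(0)|\ge c_0$ for some $0\le s\le r$. Otherwise, Montel's theorem would give a limit function with all derivatives zero at 0 but with $|g(1)|\ge1$. Fix such an $s$ for our $g$.

*Step 2: many large derivatives.* Let $e_{j,a}$ be the direction that changes the symbol at site $j$ from $x_j$ to $a$. Then $\|e_{j,a}\|\le2/k$ and $\lambda^*-x=\sum_{j,a}\lambda^*_{j,a}e_{j,a}$.

For each $s$-tuple of pairs $(j_i,a_i)$, consider the real number
$$D^sF(x)[e_{j_1,a_1},\dots,e_{j_s,a_s}].\tag{4}$$
Cauchy's estimates bound each of these numbers by $O(Mk^{-s})$. On the other hand, $Mg^{(s)}(0)$ is a linear combination of all $(k|\Gamma|)^s$ of them, with coefficients of magnitude at most $K^s$. So their average magnitude is $\Omega(Mk^{-s})$.

It follows that, for a constant $c_1>0$, at least a $c_1$ fraction of the tuples give magnitude at least $c_1Mk^{-s}$ in (4). Call these tuples *large*.

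*Step 3: Taylor approximation.* Given a cube, evaluate the degree-$s$ Taylor polynomial of $F$ about $x$ at $x^y$. Reduce it using $y_i^2=y_i$, and call the result $P(y)$. The coefficients of $P$ in degree $s$ are the corresponding numbers (4).

Since $\|x^y-x\|\le2m/k$, Cauchy's estimates and the bound on $m$ give
$$|f(x^y)-P(y)|=O\big(M(m/k)^{s+1}\big)=O(Mk^{-s-1/2}).$$
Put $\sigma=2^{-s}c_1Mk^{-s}$ and $c=2^{-r-2}c_1$. For large $k$, every vertex with $|P(y)|\ge\sigma/2$ is good. If $s=0$, this covers all vertices, so assume $s\ge1$.

For (a), at most an $s^2/k$ fraction of tuples repeat a site, so some large tuple defines a cube of dimension $s$. The alternating sum of $P$ over its $2^s$ vertices equals (4). Hence $|P(y)|\ge\sigma$ at one of them.

For (b), sampling the sites independently changes the distribution by at most $m^2/k=O(1/m)$ in total variation. Split the pairs into $\lfloor m/s\rfloor$ disjoint tuples. By Chebyshev's inequality, $\Omega(m)$ of them are large with probability $1-O(1/m)$. In that event, substitute $y_i=(1+\xi_i)/2$ and apply Theorem 6(b) to $P/\sigma$. This gives $\Pr[|P(y)|\le\sigma/2]=O(m^{-1/(4r+2)})$. ∎

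From now on, let $\gamma=1/((2r+2)(4r+2))$.

**Lemma 13.** Under the hypotheses of Lemma 12, for every $x\in\Gamma^k$ and $p\in(0,1]$,
$$\Pr_{x'\sim N_p(x)}\big[\,|f(x')|<cMk^{-r}\,\big]=O((pk)^{-\gamma}).$$

*Proof.* We may assume $pk\ge1$. Let $p_0=\min(p,\,k^{-1+1/(2r+2)})$, so that $p_0k\ge(pk)^{1/(2r+2)}$. Noise at rate $p$ is noise at some rate $p'\ge0$ followed by noise at rate $p_0$. Since $x$ is arbitrary, it suffices to treat rate $p_0$.

Generate this noise by selecting each site with probability $2p_0$, proposing a uniform symbol for it, and accepting the proposal on a fair coin flip. With probability $1-O(1/(p_0k))$, the number $m$ of selected sites lies in $[p_0k,3p_0k]$. Conditioned on $m$, the result is a uniform vertex of a random cube, so Lemma 12(b) applies. ∎

**Theorem 14.** Let $T$ be a standard encoder or a nondegenerate smooth SMAT that recognizes a language. There are $r',\gamma>0$ such that, for all $n$ outside a set of density zero and every $w\in\Sigma^n$:

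(a) Some $w'$ within Hamming distance $r'$ of $w$ has $|T(w')|\ge n^{-r'}$.

(b) For all $p\in(0,1]$, $\Pr_{w'\sim N_p(w)}[\,|T(w')|<n^{-r'}\,]=O((pn)^{-\gamma})$.

In the nondegenerate case, this holds for all large $n$.

*Proof.* Partition $\Sigma^n$ into *slices*. For a standard encoder, a slice fixes the last symbol. For a nondegenerate SMAT, it also fixes the first $\lceil\alpha n\rceil$ symbols. Each slice has $k\ge n/2$ free sites.

By Lemmas 10 and 11, $T$ is tame on each slice, with common constants. At the stated lengths, the scale is at least $n^{-O(1)}$. Part (a) is then Lemma 12(a). For (b), condition on the slice containing $w'$ and apply Lemma 13. ∎

## 6 Simulating exact SMATs in TC⁰

To obtain circuits at every length, we need to approximate $T$ relative to its scale. At the exceptional lengths of Theorem 14, the scale may be too small for a direct simulation at polynomial precision. For standard encoders we therefore approximate the normalized function by a polynomial instead.

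**Lemma 15.** Let $T$ be as in Theorem 14, and let $M$ denote the scale of the slice containing the input. For every constant $t$, the value $T(w)/M$ can be approximated to absolute error $n^{-t}$ in TC⁰. For standard encoders, the circuit depth is an absolute constant.

*Proof.* In the nondegenerate case, $M$ is constant. Round the states of the network to $O(\log n)$ bits. Compute $\Phi_l$ and $\Psi_l$ by table lookup, and averages by iterated addition. Each layer multiplies the error by at most a constant, so this suffices.

For a standard encoder, we use the notation of Lemma 10, with $k=n-1$. Let $\iota=(a,\chi)$ range over pairs of a symbol $a\ne a_0$ and a character $\chi$ of $\Theta$. Fourier expansion on $\Theta$ gives
$$\eta_x=\sum_\iota c_\iota(x)\,v_\iota,\qquad
c_\iota(x)=\frac1k\sum_{j:\,x_j=a}\chi(j\theta),\qquad
v_\iota=\int_\Theta\overline{\chi(\varphi)}\,(\delta_{a,\varphi}-\delta_{a_0,\varphi})\,d\varphi\in E.$$
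We have $\|v_\iota\|\le\omega_\iota:=2\sum_me^{-\rho|m|}$, where $m$ ranges over the characters of $\mathbb T^q$ that restrict to $\chi$. Every positive power of $\omega_\iota$ is summable over $\iota$.

Set $R_\iota=\kappa\,\omega_\iota^{-1/2}$, with $\kappa>0$ small enough that $\sum_\iota R_\iota\omega_\iota\le R_0/4$. Let $t_\iota=\min(1/2,\,2/R_\iota)$. Then
$$C_1=\prod_\iota(1-t_\iota^{1/2})^{-1}<\infty.$$

Only finitely many $\iota$ have $2/R_\iota>1/2$. The circuit approximates $c_\iota(x)$ for these indices and rounds the results to a fixed fine grid. This sorts the inputs into $O(1)$ cells. Choose a representative $x^0$ of each nonempty cell. For $x$ in the same cell, and for all $\iota$,
$$\zeta_\iota:=\frac{c_\iota(x)-c_\iota(x^0)}{R_\iota}\qquad\text{satisfies}\qquad|\zeta_\iota|\le t_\iota .$$

The function $H(\zeta)=G(z_k,\ \eta_{x^0}+\sum_\iota R_\iota\zeta_\iota v_\iota)/M$ equals $f(x)/M$ at this point. By (3), it is bounded by $2C$ whenever all $|\zeta_\iota|\le1$. So its Taylor coefficients $h_{\mathbf e}$, indexed by finitely supported exponent vectors $\mathbf e$, satisfy $|h_{\mathbf e}|\le2C$.

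Write $t^{\mathbf e}=\prod_\iota t_\iota^{e_\iota}$, so that $\sum_{\mathbf e}(t^{\mathbf e})^{1/2}=C_1$. The Taylor series therefore converges uniformly for $|\zeta_\iota|\le t_\iota$. It equals $H$ at finitely supported $\zeta$, and hence on this whole set by continuity.

Keep only the monomials with $t^{\mathbf e}\ge\delta^2$. There are at most $C_1/\delta$ of them, each has degree at most $2\log_2(1/\delta)$, and the discarded terms contribute at most $2CC_1\delta$.

Taking $\delta=n^{-t-1}$ leaves polynomially many monomials of degree $O(\log n)$, with bounded coefficients that we hardwire. Each $\zeta_\iota$ is a sum of hardwired numbers selected by the input symbols. Each complex monomial expands into polynomially many real products. So a fixed number of rounds of iterated addition and multiplication computes the polynomial to the required accuracy. ∎

**Theorem 16.** Let $T$ be a standard encoder or a nondegenerate smooth SMAT, with arbitrary real weights, that recognizes $L$. There are $r,\gamma>0$ and a TC⁰ circuit family with outputs *accept*, *reject* and *abstain* such that, for every $n$ and every $w\in\Sigma^n$:

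(a) If the circuit does not abstain on $w$, it correctly decides whether $w\in L$.

(b) There is a string within Hamming distance $r$ of $w$ on which the circuit does not abstain.

(c) For every $p\in(0,1]$, the circuit abstains on $w'\sim N_p(w)$ with probability $O((pn)^{-\gamma})$.

For standard encoders, the circuit depth does not depend on $T$.

*Proof.* Handle small $n$ by lookup. Otherwise, take $r$ from Lemma 12, and approximate $T(w)/M$ to within $n^{-r-1}$ using Lemma 15. Answer according to the sign if the approximation has magnitude greater than $n^{-r-1}$, and abstain otherwise. This gives (a).

For large $n$, the circuit answers whenever $|T(w)|\ge cMk^{-r}$. So (b) follows from Lemma 12(a), and (c) follows from Lemma 13 by conditioning on the slice. ∎

**Corollary 17.** For $L$ as in Theorem 16, there are a constant $r$ and a language $L'\in\mathsf{TC}^0$ with the following property. If $L$ and $L'$ disagree on $w$, then changing at most $r$ symbols of $w$ can change its membership in $L$.

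*Proof.* Put $w$ in $L'$ if the circuit accepts one of the $n^{O(r)}$ strings within distance $r$ of $w$. If all of these strings are in $L$, then $w\in L'$ by (a) and (b). If none is in $L$, then $w\notin L'$ by (a). ∎

Non-uniformity is needed for arbitrary real weights. In the example from the introduction, uniform circuits as in Theorem 16 would compute the constant $b$, which can be uncomputable (compare Dooley et al., 2026). However, suppose $T$ has a uniform TC⁰ approximation of the kind constructed by Chiang (2025). At the lengths covered by Theorem 14, that approximation can replace Lemma 15, and the circuits are then uniform.

## 7 Unconditional limitations of exact encoders

The same local description shows that the decision of an encoder is insensitive, however small its output is. Here we say that $T$ accepts $w$ if $T(w)>0$, and we allow $T$ to output zero.

**Theorem 18.** Let $T$ be a standard encoder and $\tau$ a template. Let $x\in\Gamma^k$ be uniform, and obtain $x'$ by writing a uniform symbol at a uniform site. Then the probability that $T$ accepts exactly one of $\tau(x)$ and $\tau(x')$ is $O(k^{-\gamma'})$ for some $\gamma'>0$.

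*Proof.* By Lemma 10, we may assume that $f=T\circ\tau$ is tame. Choose a uniform string, a random cube at that string with dimension $m=\lfloor k^{1/(2r+2)}\rfloor$, and a uniform edge of the cube. If the edge has direction $i$, then its endpoints with $y_i=0$ and $y_i=1$ are distributed as $(x,x')$.

By Lemma 12(b), both endpoints are good with probability $1-O(m^{-1/(4r+2)})$. In that case, the decision changes only if the sign of $P$ changes. By Theorem 6(c), that has probability $O(m^{-2^{-r}})$. ∎

**Corollary 19.** Let $T$ be a standard encoder, with any number of layers and any real weights.

(a) $T$ agrees with PARITY on at most a $1/2+n^{-\Omega(1)}$ fraction of $\{0,1\}^n$.

(b) There is an explicit distribution on Boolean formulas of length $O(k)$ on which $T$ gives the correct value with probability at most $1/2+k^{-\Omega(1)}$.

(c) If $T$ recognizes a regular language, that language is in AC⁰. In particular, $T$ does not recognize the word problem of any nontrivial finite group, over the alphabet of all group elements.

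*Proof.* If the decision is the same at both ends of an edge of the Boolean cube, it agrees with parity at exactly one end. So (a) follows from Theorem 18 with the templates $x\mathtt0$ and $x\mathtt1$.

For (b), let $\beta(0)$ and $\beta(1)$ be the four-symbol strings "$(\,\lnot\,\mathtt0\,\land$" and "$\lnot\,(\,\mathtt0\,\lor$". Use the template
$$\tau(x)=(\ \beta(x_1)\cdots\beta(x_k)\ \mathtt1\ )^k\ \land\,\mathtt1\,).$$
The formula $(\lnot\mathtt0\land\phi)$ has the value of $\phi$, while $\lnot(\mathtt0\lor\phi)$ has the opposite value. So $\tau(x)$ is true exactly when $x$ has an even number of 1s, and the argument for (a) applies to uniform $x$.

For (c), suppose $L$ is regular and not in AC⁰. Then for some $t$, the image of $\Sigma^t$ in the syntactic monoid contains a nontrivial group (Barrington et al., 1992). Choose $\beta(0),\beta(1)\in\Sigma^t$ mapping to the identity of this group and to another element $g$. These elements are distinct, so there are $u,u'$ such that exactly one of $u\beta(0)u'$ and $u\beta(1)u'$ is in $L$.

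Whether $u\,\beta(x_1)\cdots\beta(x_k)\,\beta(0)\,u'$ is in $L$ is then a nonconstant function of $\sum_jx_j$ modulo the order of $g$. That residue is asymptotically uniform. So the change in Theorem 18 alters membership with probability $\Omega(1)$, a contradiction. ∎

**Remark 20.** These statements fail for arbitrary bounded position embeddings, by an interpolation argument in the spirit of Dooley et al. (2026). Let $t$ be the fraction of 1s in the input, and let the embedding of position $j$ contain numbers $q_j,c_j,c_0$ depending on $n$. Two layers with SwiGLU compute
$$c_0+\frac1n\sum_{j\in[n]}c_j\operatorname{SiLU}(t+q_j).$$
The functions $q\mapsto\operatorname{SiLU}(q+i/n)-\operatorname{SiLU}(q)$, for $i\in[n]$, are linearly independent, since each has a complex pole that the others lack. So for suitable $q_j\in[0,1]$, the coefficients can give any signs at $t=0,1/n,\dots,1$. Scaling the coefficients into $[-1,1]$ yields a smooth encoder for PARITY.

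## 8 Limitations and Conclusions

Our results leave three gaps.

First, the circuits may abstain. Removing the exceptional strings seems to require deciding the signs of sums of nested exponentials and square roots, for which we know no adequate separation bound. So it remains open whether every language recognized by an exact smooth SMAT is in non-uniform TC⁰.

Second, the proofs need analytic activations and a positive constant in layer normalization. They do not apply to ReLU, or to attention scores that grow with $n$.

Third, for decoders we assume nondegeneracy. This is automatic with rotary encodings and no markers, but it is a hypothesis when there is a BOS marker. The exponents are also ineffective, since they come from compactness and Noetherianity.

Within these limits, the evidence from TC⁰ does not depend on rounding or on an assumed margin. Whatever extra power exact real arithmetic gives these transformers is confined to strings within a constant number of symbols of the decision boundary. For encoders, it is provably not enough to evaluate Boolean formulas.
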